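\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\J}{\mathcal{J}}

\title{Stable Local Minimax Points without Lagrange Multipliers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The optimality conditions of Dai and Zhang (2020) for local minimax points of problems with coupled constraints require a regular lower-level problem. In nonlinear programming, an arbitrarily small perturbation of the data restores regularity at every solution. We ask whether the same is true for constrained minimax optimization, and show that it is not. We construct a problem with a linear objective and seven equality constraints such that every $C^3$-close problem has a sharp local minimax point which is not even a Fritz John point, although the full gradients of the constraints are linearly independent. More generally, for $d=3$ and every $d\ge5$, there is a $C^d$-open set of problems having such a point whose best radius function is of order $\delta^{1/d}$, and whose optimality cannot be certified by derivatives of order less than $d$. Hence the Jacobian uniqueness conditions, the Karush-Kuhn-Tucker conditions and calmness all fail to be generic at local minimax points. The proof combines a Hermite-type inertia argument for real polynomial systems with the rigidity of certain Gorenstein algebras.

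\vskip 6pt \noindent \textbf{Key words}: constrained minimax optimization, local minimax point, value function, genericity, Jacobian uniqueness conditions, Brouwer degree.
\vskip 12pt \noindent \textbf{AMS subject classification}: 90C30, 90C31, 90C47
\end{abstract}

\section{Introduction}
Minimax problems in which the first player restricts the choices of the second occur in adversarial learning, resource allocation and robust design. Given $f:\R^n\times\R^m\to\R$ and $h:\R^n\times\R^m\to\R^{m_1}$, we consider
\begin{equation}\label{P}
\min_{x\in\R^n}\ \max_{y\in Y(x)}f(x,y),\qquad Y(x)=\{y\in\R^m:h(x,y)=0\}.
\end{equation}
The value of the inner problem is denoted by $\varphi(x)$. Balls are closed, and a maximum over the empty set is $-\infty$. Jin, Netrapalli and Jordan (2019) \cite{JNJ} introduced local minimax points, and Dai and Zhang (2020) \cite{DZ} carried the notion over to coupled constraints. For Problem (\ref{P}) it reads as follows.

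\begin{definition}\label{def:lm}
A pair $(x^*,y^*)$ with $y^*\in Y(x^*)$ is a local minimax point if there is a radius function $\eta$, with $\eta(\delta)\to0$ as $\delta\downarrow0$, for which
$$
f(x^*,y)\le f(x^*,y^*)\le\max\{f(x,z):z\in Y(x)\cap\B_{\eta(\delta)}(y^*)\}
$$
whenever $\delta>0$ is small, $x\in\B_\delta(x^*)$ and $y\in Y(x^*)\cap\B_\delta(y^*)$. It is calm if one can take $\eta(\delta)=O(\delta)$.
\end{definition}

Dai and Zhang (2020) \cite{DZ} proved that a local minimax point satisfies the Karush-Kuhn-Tucker (KKT) condition
\begin{equation}\label{KKT}
\nabla f(x^*,y^*)+\J h(x^*,y^*)^T\mu=0\quad\mbox{for some }\mu\in\R^{m_1},
\end{equation}
where the derivatives are taken in $(x,y)$. They assume the Jacobian uniqueness conditions or their Assumption A, both of which include the linear independence of the vectors $\nabla_yh_i(x^*,y^*)$. Dai and Zhang (2021) \cite{DZ2} showed that a minimax version of the Jacobian uniqueness conditions survives small perturbations. Ma et al.\ (2023) \cite{MYYZ} introduced calm local minimax points, and Ma and Ye (2025) \cite{MY} derived multiplier rules for them under the lower-level Mangasarian-Fromovitz constraint qualification.

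There are good reasons to expect such hypotheses to be harmless for generic data. For nonlinear programs this is the content of Spingarn and Rockafellar (1979) \cite{SR} and Jongen, Jonker and Twilt (2000) \cite{JJT}. Fiez, Chasnov and Ratliff (2020) \cite{FCR} proved that local minimax points of generic unconstrained problems are nondegenerate. G\"unzel, Jongen and Stein (2008) \cite{GJS} established a generic nondegeneracy property at local minimizers of generalized semi-infinite programs, where the coupled constraints are inequalities. For bilevel programs, Jiang et al.\ (2026) \cite{JHHZ} showed that a small perturbation yields lower-level regularity at almost every $x$, but not necessarily at every $x$. This does not tell us whether a local minimax point can be forced to lie in the exceptional set.

In this paper we ask: \emph{for generic smooth data, does every local minimax point satisfy the hypotheses of \cite{DZ}, or at least the conclusion (\ref{KKT})?} To our knowledge the question has not been considered. Theorem \ref{th:main} answers it negatively. Theorem \ref{th:order} shows that the degeneracy which survives all small perturbations can have arbitrarily high order.

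A single problem violating (\ref{KKT}) is easy to find: take $x,y\in\mathbb C=\R^2$, $f=\mathrm{Re}\,y$ and $h=y^2-x$. Burke, Lewis and Overton (2001) \cite{BLO} showed that multiple roots of this kind persist at sharp minimizers of the spectral abscissa, and that phenomenon is the model for our construction. There, however, every perturbed equation is still a polynomial equation in one complex variable. Adding a small multiple of the conjugate of $y$ to $y^2-x$ already removes all points at which $\J_yh=0$. We need a singularity which is optimal among \emph{all} its real deformations. To find one, we use the signature method of Hermite, in the multivariate form of Eisenbud and Levine (1977) \cite{EL} and Khovanskii (1979) \cite{Kh}. We also use a theorem on cubic forms from the study of Hilbert schemes, due to Iarrobino and Emsalem (1978) \cite{IE} in six variables and to Szafarczyk (2022) \cite{Sz} in general.

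\section{Growth of the Value Function}
\subsection{Admissible leading forms}
Fix $d=3$ or $d\ge5$, and put
$$
k=d+3,\qquad m=m_1=k+1,\qquad d_1=\dots=d_k=2,\qquad d_m=d,\qquad N=d+1.
$$
Then $\sum_i(d_i-1)=2N$. Write $y=(u,v)\in\R\times\R^k$, and let $u(z)$ be the first coordinate of a point $z$. Let $P=\R[u,v]$ and $S=\R[v]$. For $a\in P$, put $\bar a=a(0,\cdot)\in S$. A subscript $j$ on a graded ring or ideal denotes its part of degree $j$, and $\partial_w$ is the derivative in the direction $w$.

An $m$-tuple of polynomials has \emph{weight} $j$ if its $i$th entry is a form of degree $d_i-j$ (zero if $j>d_i$). Let $\mathcal R$ be the space of tuples $r\in P^m$ with $\deg r_i<d_i$, with the Euclidean norm of the coefficients. Each $r\in\mathcal R$ is a sum of components $r^{(j)}$ of weights $j=1,\dots,d$. We study the systems $h=p+r$, where $p$ has weight $0$.

A tuple of as many forms as variables is called \emph{regular} if the origin is its only complex zero. We use three classical facts; see \cite{Ei} and \cite{Kh}.
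\begin{itemize}
\item[(F1)] The relations among the entries $g_i$ of a regular tuple are generated by the trivial ones $g_ig_j-g_jg_i=0$. If $e_i=\deg g_i$, the quotient ring has Hilbert series $\prod_i(1+t+\dots+t^{e_i-1})$. Multiplication into its one-dimensional top part pairs complementary degrees perfectly.
\item[(F2)] Let $p$ be regular, $A=P/(p)$ and $A_h=P/(h)$. Let $\F_j\subset A_h$ be the image of the polynomials of degree at most $j$. Then $\F_j/\F_{j-1}=A_j$. A monomial basis of $A$ is a basis of $A_h$, with structure constants polynomial in $r$. The complex zeros of $h$ are finite in number and stay bounded when $r$ does.
\item[(F3)] (Euler-Jacobi formula) If in addition all complex zeros $z$ of $h$ are simple, then $\sum_za(z)/\det\J h(z)=0$ whenever $\deg a<2N$.
\end{itemize}

For regular $p$, fix a nonzero functional $\lambda$ on $A_{2N}$. It induces a functional $\lambda_h$ on $A_h=\F_{2N}$ with kernel $\F_{2N-1}$. By (F1) and (F2), the symmetric form
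$$
\beta(a,b)=\lambda_h(ab)
$$
is nondegenerate on $A_h$, and $\F_{N-1}^\perp=\F_N$. Hence $\beta$ has the same signature as the form $\langle a,b\rangle=\lambda(ab)$ on $A_N$.

Suppose that all zeros of $h$ are simple. The sum in (F3) is then a nonzero real multiple of $\lambda_h(a)$, and a pair of conjugate nonreal zeros contributes nothing to a signature. So for each $s\in P$ vanishing at no complex zero of $h$,
\begin{equation}\label{sig}
\mbox{signature of }\beta(s\,\cdot,\cdot)=\pm\sum_{z\in\R^m,\ h(z)=0}\mathrm{sign}\big(s(z)\det\J h(z)\big),
\end{equation}
where the sign $\pm$ does not depend on $s$.

We shall also need the ideals
$$
I=(p_1,\dots,p_k)\subset P,\qquad \bar I=(\bar p_1,\dots,\bar p_k)\subset S,\qquad Q=\{s\in S:s\bar p_m\in\bar I\}.
$$

\begin{definition}\label{def:adm}
A tuple $p$ of weight $0$ is admissible if
\begin{itemize}
\item[(a)] $p$ is regular and, for a suitable sign of $\lambda$, the form $\langle\cdot,\cdot\rangle$ is positive definite on $A_N$;
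\item[(b)] the gradients of $p_1,\dots,p_k$ are linearly independent at every nonzero common complex zero of these $k$ forms;
\item[(c)] $(\bar p_1,\dots,\bar p_k)$ is regular, $Q_1=0$, and the span of $Q_2Q_2$ has codimension $k$ in $S_4$.
\end{itemize}
\end{definition}

Condition (c) is a property of a cubic. Suppose that $(\bar p_1,\dots,\bar p_k)$ is regular. Put $D=S/\bar I$, fix a nonzero functional $\pi$ on $D_k$, and define $\psi(s)=\pi(s\bar p_m)$ for $s\in S_3$. By (F1), $Q_4=S_4$ and
\begin{equation}\label{apolar}
Q_j=\{s\in S_j:\psi(sS_{3-j})=0\},\qquad j=1,2.
\end{equation}
The functionals $\psi\circ\partial_w$, $w\in\R^k$, vanish on $Q_2Q_2$ by the product rule. If $\psi\neq0$, they form a $k$-dimensional space, because $\partial_w:S_4\to S_3$ is onto for $w\ne0$. Thus the last two conditions in (c) imply that
\begin{equation}\label{star}
\mbox{every functional on $S_4$ vanishing on $Q_2Q_2$ equals $\psi\circ\partial_w$ for some $w$.}
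\end{equation}
The following known result is the reason for excluding $d=4$.

\begin{lemma}[{\cite[Theorem 2 and Definition 2.15]{Sz}; \cite{IE} for $k=6$}]\label{lem:cubic}
Let $k=6$ or $k\ge8$. For all $\psi$ in a nonempty Zariski open subset of $S_3^*$, the spaces (\ref{apolar}) satisfy $Q_1=0$, and the span of $Q_2Q_2$ has codimension $k$ in $S_4$.
\end{lemma}

\begin{lemma}\label{lem:exist}
Admissible tuples exist.
\end{lemma}
{\bf Proof}. We show that (a) holds on a nonempty Euclidean open set, and that (b) and (c) hold on nonempty Zariski open sets. These three sets must intersect.

For (a) we use a projective image of a grid, following \cite{Kh}. Let $\theta=N+1/2$ and
$$
s(y)=\frac{y_1+\dots+y_m-1}{\theta},\qquad h_i(y)=\prod_{j=0}^{d_i-1}\big(y_i-j\,s(y)\big).
$$
Let $\gamma$ range over the integer vectors with $0\le\gamma_i<d_i$, and put $|\gamma|=\sum_i\gamma_i$. A zero of the leading forms satisfies $y=t\gamma$ with $t\theta=t|\gamma|$, so $y=0$. Hence the leading forms are regular. The zeros of $h$ are the $\prod_id_i$ distinct real points $\gamma/(|\gamma|-\theta)$. At such a point $s\ne0$ and
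$$
\det\J h=s^{2N}\Big(1-\frac{|\gamma|}{\theta}\Big)\prod_{i}\ \prod_{j\ne\gamma_i}(\gamma_i-j),
$$
which has the sign $(-1)^{|\gamma|}\,\mathrm{sign}(\theta-|\gamma|)$. There are $\dim A_j$ vectors with $|\gamma|=j$, and for $j<N$ the levels $j$ and $2N-j$ cancel. By (\ref{sig}), the signature of $\langle\cdot,\cdot\rangle$ is $\pm\dim A_N$. This proves (a) for the leading forms of $h$. Regularity and the simple real zeros, with their signs, persist under small changes of the leading forms, so (a) persists too.

Condition (b) is Zariski open, and it holds for $p_i=v_i^2-u^2$.

For (c), take a real $\psi$ as in Lemma \ref{lem:cubic} and define $Q_1,Q_2$ by (\ref{apolar}). Then (\ref{star}) holds, also over $\mathbb C$. Suppose that $Q_2$ has a common complex zero $z\ne0$. Evaluation at $z$ is then $\psi\circ\partial_w$ on $S_4$, for some $w\ne0$. For a nonzero linear form $l$ vanishing at $z$ and $w$, we get $\psi(l\,\partial_ws)=l(z)s(z)=0$ for all cubic forms $s$. This contradicts $Q_1=0$.

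Therefore $k$ general elements $\bar p_1,\dots,\bar p_k$ of $Q_2$ form a regular tuple. Since $\psi$ vanishes on $\bar I_3$, (F1) provides $\bar p_m\in S_d$ with $\psi(s)=\pi(s\bar p_m)$. So (c) holds for some $p$. Where $(\bar p_1,\dots,\bar p_k)$ is regular, $\psi$ depends rationally on $p$ up to scale. Hence (c) holds on a nonempty Zariski open set. \hfill$\Box$

\medskip
From now on $p$ is a fixed admissible tuple. Since $Q_1=0$, multiplication by $\bar p_m$ is injective from $D_1$ to $D_{k-2}=D_N$. By duality it maps $D_2$ onto $D_{N+1}$. So $A/uA=D/\bar p_mD$ vanishes in degrees above $N$. By duality in $A$,
\begin{equation}\label{inj}
u:A_j\to A_{j+1}\ \mbox{ is surjective for $j\ge N$ and injective for $j\le N-1$.}
\end{equation}
The kernel $\Pi$ of $u:A_N\to A_{N+1}$ therefore has dimension
$$
\dim A_N-\dim A_{N-1}=\dim(A/uA)_N=\tbinom k2-k>0.
$$

By a \emph{syzygy} we mean a tuple $b$ with $b_i\in S_{N+1-d_i}$ and $\sum_{i=1}^mb_i\bar p_i=0$. A tuple $\rho\in S^m$ is \emph{compatible} if $\sum_ib_i\rho_i\in(\bar p)=\bar I+(\bar p_m)$ for every syzygy $b$. The next lemma says that only the obvious tuples of positive weight are compatible.

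\begin{lemma}\label{lem:rigid}
Let $\rho\in S^m$ have weight $j\geq1$.
\begin{itemize}
\item[(i)] If $j=1$ and $\rho$ is compatible, then $\rho=\partial_w\bar p+(0,\dots,0,g)$ with $w\in\R^k$ and $g\in\bar I$.
\item[(ii)] If $j\ge2$ and $v_1\rho,\dots,v_k\rho$ are compatible (in particular, if $\rho$ is), then $\rho=(0,\dots,0,g)$ with $g\in\bar I$.
\end{itemize}
\end{lemma}
{\bf Proof}. (i) For $s\in Q$, write $s\bar p_m=\sum_{i\le k}c_i\bar p_i$ and put
$$
\Gamma(s)=s\rho_m-\sum_{i\le k}c_i\rho_i\in D.
$$
By (F1) the $c_i$ are unique modulo $\bar I$, so $\Gamma:Q\to D$ is well defined and $S$-linear. For $e\in Q_2$, compatibility gives $\Gamma(e)=l_e\bar p_m$ with $l_e\in S_1$. Hence
\begin{equation}\label{Gam}
\pi\Gamma(se)=\psi(s\,l_e),\qquad s\in S_2,\ e\in Q_2.
\end{equation}
This vanishes for $s\in Q_2$. By (\ref{star}), $\pi\Gamma=-\psi\circ\partial_w$ on $S_4$ for some $w$.

Differentiating the defining identities shows that $\partial_w\bar p$ is compatible and that its map $\Gamma$ is $s\mapsto-(\partial_ws)\bar p_m$. After subtracting $\partial_w\bar p$ from $\rho$, we may therefore assume $\pi\Gamma=0$ on $S_4$. Then (\ref{Gam}) gives $l_e\in Q_1=0$, so $\Gamma(Q_2)=0$. For $i\le k$ we have $\Gamma(\bar p_i)=-\rho_i\bar p_m$, whence $\rho_i\in Q_1=0$. Finally $\pi(s\rho_m)=\pi\Gamma(s)=0$ for all $s\in S_4$, and so $\rho_m\in\bar I$ by (F1).

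(ii) Let $j=2$, so that $\rho_1,\dots,\rho_k$ are constants. By (i), there are vectors $w_l$ with
$$
v_l\rho_i=\partial_{w_l}\bar p_i\quad(i\le k),\qquad v_l\rho_m-\partial_{w_l}\bar p_m\in\bar I.
$$
Suppose that $\rho_i\ne0$ for some $i\le k$. Then $w_1,\dots,w_k$ is a basis. For any other $i'\le k$, all derivatives of $\rho_i\bar p_{i'}-\rho_{i'}\bar p_i$ vanish, which contradicts regularity. So $\rho_i=0$ and $2\bar p_i(w_l)=(\partial_{w_l}\bar p_i)(w_l)=0$ for all $i\le k$. This forces $w_l=0$, and thus $v_l\rho_m\in\bar I$ for all $l$.

For $j\ge3$, the first $k$ entries of $\rho$ vanish by degree, and $v_l\rho_m\in\bar I$ by induction on $j$. In both cases $\deg\rho_m<k$, so (F1) gives $\rho_m\in\bar I$. \hfill$\Box$

\subsection{Real zeros in a half-space}
Let $h=p+r$. If $a,a'\in\F_N$ represent elements of $\Pi$, then $ua,ua'\in\F_N=\F_{N-1}^\perp$. Hence
$$
M_r(a,a')=\beta(ua,a')
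$$
is a well-defined symmetric form on $\Pi$. Choose forms as representatives and write $ua=\sum_ib_ip_i$ with homogeneous $b_i$. Then $M_r(a,a')=-\lambda(a'\sum_ib_ir_i^{(1)})$. Taking the trace with respect to $\langle\cdot,\cdot\rangle$, we obtain a linear functional
\begin{equation}\label{ell}
\ell(r)=\frac{\mathrm{tr}\,M_r}{\dim\Pi}
\end{equation}
on $\mathcal R$, which depends only on $r^{(1)}$. It will play the role of the mean real part of the roots of a complex polynomial.

For fixed $p$, the number $\ell(r)$ is determined by the ideal $(h)$. A translation of $y$ preserves the filtration and acts trivially on $A$. So replacing $h$ by $h(\cdot+w)$ decreases both $\ell$ and the first coordinate of every zero by $u(w)$.

Let $\Sigma$ be a space of $k$-tuples $\sigma$ of polynomials of degree at most $d-3$, chosen so that $\sigma\mapsto\sum_{i\le k}\sigma_ip_i$ maps it bijectively onto the elements of $I$ of degree less than $d$. Let $T\subset\mathcal R$ be the image of the linear map
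\begin{equation}\label{T}
\R^m\times\Sigma\ni(w,\sigma)\mapsto\partial_wp+\Big(0,\dots,0,\sum_{i\le k}\sigma_ip_i\Big).
\end{equation}
This map is injective. Indeed, if $\partial_wp_i=0$ for all $i\le k$, these quadratic forms and their gradients vanish at $w$, so $w=0$ by (b). The space $T$ is graded by weight, and its elements have no constant terms. We fix a graded complement $X$ of $T$ in $\mathcal R$ which contains all constant tuples.

Call a real zero of $h$ \emph{essential} if its local Brouwer degree is nonzero.

\begin{proposition}\label{prop:half}
For every $x\in X\setminus\{0\}$, the system $p+x$ has an essential zero $z$ with $u(z)>\ell(x)$.
\end{proposition}
{\bf Proof}. Suppose not. After a translation we obtain a system $h=p+r$ such that
\begin{equation}\label{H}
\ell(r)=0\quad\mbox{and $h$ has no essential zero with $u>0$.}
\end{equation}
We show that any such system generates a translate of the ideal $(p)$. Put
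$$
\nu=\dim\F_{N-1},\qquad q_t(a,b)=\beta((t-u)a,b),\qquad K=\{a\in A_h:ua=0\}.
$$
The radical of $q_0$ is $K$. By (a), the form $\beta$ has exactly $\nu$ negative eigenvalues.

\smallskip
\emph{Step 1: for $t\ge0$, $q_t$ has at most $\nu$ negative eigenvalues.} Let $t>0$ differ from the first coordinates of all complex zeros of $h$. Then $q_t$ is nondegenerate. Subtract from $h$ a small generic real constant tuple, so that all complex zeros become simple. This does not change the inertia of $q_t$. The sum of $\mathrm{sign}\det\J h$ over the new real zeros with $u>t$ equals the sum of the local degrees of the old ones, which is $0$. By (\ref{sig}) with $s=t-u$ and $s=1$, the forms $q_t$ and $\beta$ have the same signature. This proves the claim for a dense set of $t\geq 0$, and the other values follow by taking limits.

\smallskip
\emph{Step 2: if $\bar r\ne0$, its nonzero component of least weight is compatible.} The space $\F_{N-1}$ is totally isotropic for $q_0$, and it meets $K$ trivially by (\ref{inj}). So it lies in a subspace $H$ of dimension $2\nu$ on which $q_0$ has $\nu$ positive and $\nu$ negative eigenvalues. By Step 1, $q_0$ is positive semidefinite on the $q_0$-orthogonal complement $H'$ of $H$. The $q_0$-orthogonal complement of $\F_{N-1}$ is $W=\F_{N-1}\oplus H'$. Consequently $q_0(a,a)\ge0$ on $W$, with equality only if $a\in\F_{N-1}+K$.

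Every representative $a\in\F_N$ of an element of $\Pi$ lies in $W$, and $q_0(a,a)=-M_r(a,a)$. Thus $M_r$ is negative semidefinite. Its trace is zero, so $M_r=0$. Therefore
\begin{equation}\label{lift}
a\in\F_N,\ ua\in\F_N\quad\Longrightarrow\quad ua\in u\F_{N-1}.
\end{equation}
For a syzygy $b$, the polynomial $a_b=\sum_ib_i(h_i-\bar h_i)/u$ has degree at most $N$, and
\begin{equation}\label{ab}
ua_b=-\sum_ib_i\bar r_i\quad\mbox{in }A_h.
\end{equation}
Let $j$ be the least weight occurring in $\bar r$. Then (\ref{ab}) lies in $\F_{N+1-j}$. By (\ref{lift}) it equals $ua'$ with $a'\in\F_{N-1}$, and (\ref{inj}) forces $a'\in\F_{N-j}$. Passing to $A_{N+1-j}$ gives $\sum_ib_i\bar r_i^{(j)}\in(u)+(p)$. Setting $u=0$, we see that $\bar r^{(j)}$ is compatible.

\smallskip
\emph{Step 3: reduction to $\bar r=0$.} By Step 2 and Lemma \ref{lem:rigid},
$$
\bar r^{(j)}=\partial_w\bar p+\Big(0,\dots,0,\sum_{i\le k}\sigma_i\bar p_i\Big),\qquad\sigma_i\in S_{d-2-j},
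$$
where $w=0$ if $j\ge2$. Replace $h$ by $h(u,v-w)$, and then subtract $\sum_{i\le k}\sigma_ih_i$ from $h_m$. These operations preserve $p$ and (\ref{H}), and they remove the component $\bar r^{(j)}$ without creating one of smaller weight. After at most $d$ repetitions, $\bar r=0$. Thus $r=u\rho$ with $\deg\rho_i\le d_i-2$.

\smallskip
\emph{Step 4: $r_1=\dots=r_k=0$.} We first show that $\beta$ is positive semidefinite on $K$. Let $L\subset H$ be a $\nu$-dimensional subspace on which $q_0$ is negative definite, and suppose that $a\in K$ has $\beta(a,a)<0$. On $L\oplus\R a$, the Schur complement of the $L$-block of $q_t=q_0+t\beta$ is $t\beta(a,a)+O(t^2)$. So $q_t$ is negative definite there for small $t>0$, contrary to Step 1.

Now $K$ is a module over $A_h/uA_h=S/(\bar p)$, in which each $v_l$ is nilpotent. On the quotient of $K$ by the radical of $\beta|_K$, multiplication by $v_l$ is nilpotent and self-adjoint for a positive definite form. Hence it is zero. This means that $v_lK$ lies in the $\beta$-orthogonal complement of $K$, which is $uA_h$.

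By (\ref{ab}), $a_b\in K$ for every syzygy $b$. Therefore
$$
v_l\bar a_b=v_l\sum_ib_i\big(\overline{\partial_up_i}+\bar\rho_i\big)\in(\bar p).
$$
The component of degree $N$ shows that $v_l\bar\rho^{(2)}$ is compatible for every $l$. By Lemma \ref{lem:rigid}(ii), the constants $\rho_1,\dots,\rho_k$ vanish.

\smallskip
\emph{Step 5: $r_m\in I$.} Suppose not. Deleting the homogeneous components of $r_m$ that lie in $I$ does not change the ideal $(h)$, and preserves (\ref{H}). Let $\chi$ be the remaining component of lowest degree. Put
\begin{equation}\label{Omega}
\Omega=\{\omega\in\R^m:\ p_1(\omega)=\dots=p_k(\omega)=0,\ u(\omega)=1\}.
\end{equation}
For $\omega\in\Omega$ we have $p_m(\omega)\ne0$. By (b), the functions $p_1,\dots,p_k,u$ are local coordinates at $t\omega$ for $t>0$. So a sign change of $t\mapsto h_m(t\omega)$ at some $t>0$ would give a zero of local degree $\pm1$, which (\ref{H}) excludes. Comparing small and large $t$, we get
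\begin{equation}\label{sign}
p_m(\omega)\chi(\omega)\ge0,\qquad\omega\in\Omega.
\end{equation}
Write $\chi\equiv u^e\chi'$ modulo $I$, with $\chi'$ a form and $e$ maximal. Since $\bar r=0$, we have $e\ge1$, and so $\deg\chi'\le d-2$. By maximality, $\bar\chi'\notin\bar I$.

Consider the system $p+(0,\dots,0,\chi')$. Its lower-order part has weight at least $2$, so its value of $\ell$ is zero. By (\ref{sign}), it has no real zero with $u>0$. Hence it satisfies (\ref{H}). Step 2 and Lemma \ref{lem:rigid}(ii), applied to this system, give $\bar\chi'\in\bar I$, a contradiction.

\smallskip
\emph{Step 6: conclusion.} We have shown that $(p+x)(\cdot-w)$ generates $(p)$ for some $w\in\R^m$. The $i$th entry of $(p+x)(\cdot-w)-p$ then lies in $(p)$ and has degree less than $d_i$. So this tuple equals $(0,\dots,0,g)$ with $g\in I$. Its component of weight one is $x^{(1)}-\partial_wp$. As $X\cap T=0$ and (\ref{T}) is injective, $x^{(1)}=0$ and $w=0$. But then $x=(0,\dots,0,g)\in X\cap T=0$, a contradiction. \hfill$\Box$

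\medskip
For $x\in X$, put $[x]=\max_j\|x^{(j)}\|^{1/j}$. Note that
\begin{equation}\label{norms}
\|x\|/\sqrt d\le[x]\le\|x\|^{1/d}\qquad\mbox{if }\|x\|\le1.
\end{equation}

\begin{corollary}\label{cor:growth}
There are $c_1,C_1,\kappa>0$ with the following property. Let $x\in X$ and $\tau=[x]>0$. Let $E:\B_{C_1\tau}(0)\to\R^m$ be continuous, with $|E_i|\le\kappa\tau^{d_i}$ for all $i$. Then $p+x+E$ has a zero $z\in\B_{C_1\tau}(0)$ with $u(z)-\ell(x)\ge c_1\tau$.
\end{corollary}
{\bf Proof}. Substituting $z=\tau z'$ and dividing the $i$th equation by $\tau^{d_i}$ replaces $x^{(j)}$ by $\tau^{-j}x^{(j)}$, and $\ell(x)$ by $\ell(x)/\tau$. So we may assume $\tau=1$. For each $x$ with $[x]=1$, Proposition \ref{prop:half} gives a ball on which $u>\ell(x)$, and on which $p+x$ has no boundary zeros and nonzero degree. These properties persist, with a positive margin, under small changes of $x$ and the addition of a small $E$. Compactness of $\{x\in X:[x]=1\}$ gives uniform constants. \hfill$\Box$

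\section{Optimality without Multipliers}
Identify $X$ isometrically with $\R^n$. The upper-level variable $x$ is thus a tuple of polynomials, whose value at $y$ we denote by $x(y)$. Define
\begin{equation}\label{model}
f^0(x,y)=u(y)-\ell(x),\qquad h^0(x,y)=p(y)+x(y).
\end{equation}
The objective is linear, and the constraints are polynomials of degree at most $d$ in $(x,y)$. For $d=3$ we have $m=7$, $\dim\mathcal R=6\cdot8+36=84$ and $\dim T=7+6$, so $n=71$.

Let $U=\B_1(0)\times\B_1(0)\subset\R^n\times\R^m$. For $f$ of class $C^1$ and $h$ of class $C^d$, put
$$
\varepsilon=\|f-f^0\|_{C^1(U)}+\|h-h^0\|_{C^d(U)}.
$$
All constants below, including those in $O(\cdot)$, are independent of $(f,h)$.

\begin{theorem}\label{th:main}
(Stable Local Minimax Points without Multipliers) There are $\varepsilon_0,\delta_0,c,C>0$ such that, whenever $\varepsilon\le\varepsilon_0$, Problem (\ref{P}) has a local minimax point $(x^*,y^*)$ of norm at most $C\varepsilon$, and the following statements hold.
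\begin{itemize}
\item[(i)] $Y(x^*)\cap\B_{1/2}(y^*)=\{y^*\}$ and $\J_yh(x^*,y^*)=0$.
\item[(ii)] For every $x\in\B_{\delta_0}(x^*)$ there is $y\in Y(x)$ with
$$
\|y-y^*\|\le C\|x-x^*\|^{1/d},\qquad f(x,y)\ge f(x^*,y^*)+c\|x-x^*\|.
$$
\item[(iii)] For all $(x,y)\in U$ and $(\mu_0,\mu)\in\R\times\R^m$,
$$
\|\mu_0\nabla f(x,y)+\J h(x,y)^T\mu\|\ge c\|(\mu_0,\mu)\|.
$$
In particular, $U$ contains no Fritz John point, and the residual in (\ref{KKT}) is at least $c$ throughout $U$.
\item[(iv)] If also $|f-f^0|+\|h-h^0\|\le\varepsilon_0$ on $\R^n\times\R^m$, then every $Y(x)$ is nonempty and compact, $Y(x^*)=\{y^*\}$, and $x^*$ is the unique global minimizer of $\varphi$.
\end{itemize}
\end{theorem}
{\bf Proof}. We first bring $h$ to a normal form. For $(x,w,\sigma)\in X\times\R^m\times\Sigma$, consider the map
\begin{equation}\label{change}
z\mapsto h(x,w+z)+\Big(0,\dots,0,\sum_{i\le k}\sigma_i(z)h_i(x,w+z)\Big).
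\end{equation}
It vanishes at $z$ exactly when $w+z\in Y(x)$. Let $\Theta_h(x,w,\sigma)\in\mathcal R$ be the tuple of its Taylor polynomials at $z=0$, of orders $d_i-1$. On a fixed neighborhood of the origin, $\Theta_h$ is of class $C^1$ and $\|\Theta_h-\Theta_{h^0}\|_{C^1}=O(\varepsilon)$. The polynomial map $\Theta_{h^0}$ satisfies $\Theta_{h^0}(x,0,0)=x$. Its derivative in $(w,\sigma)$ at the origin is the isomorphism (\ref{T}) onto $T$.

Apply the implicit function theorem to the $T$-component of $\Theta_h$ in $\mathcal R=X\oplus T$. There is $\delta_1>0$ such that, for all small $\varepsilon$, we obtain maps $w(x)$ and $\sigma(x)$ on $\B_{\delta_1}(0)$, of $C^1$ norm $O(\varepsilon)$, with
$$
\xi(x):=\Theta_h(x,w(x),\sigma(x))\in X,\qquad\|\xi-\mathrm{id}\|_{C^1}=O(\varepsilon).
$$
The map $\xi$ has a unique zero $x^*$, and $\|x^*\|=O(\varepsilon)$. Put $y^*=w(x^*)$. Then $\|y^*\|=O(\varepsilon)$ and
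\begin{equation}\label{xi}
\|\xi(x)-(x-x^*)\|+\|w(x)-y^*\|=O(\varepsilon)\|x-x^*\|.
\end{equation}
Let $\tilde h(x,z)$ be the map (\ref{change}) with $w=w(x)$ and $\sigma=\sigma(x)$. On $\B_{1/2}(0)$, the difference $\tilde h(x,\cdot)-h^0(x,\cdot)$ has $C^d$ norm $O(\varepsilon)$. Taylor's theorem gives, for $\|z\|\le1/2$,
\begin{equation}\label{nf}
\tilde h(x,z)=p(z)+\xi(x)(z)+E(x,z),\qquad|E_i(x,z)|=O(\varepsilon)\|z\|^{d_i}.
\end{equation}

(i) Since $p$ is regular, there is $c_2>0$ with
\begin{equation}\label{proper}
\max_i|p_i(z)|/\|z\|^{d_i}\ge c_2,\qquad z\ne0.
\end{equation}
So for small $\varepsilon$, the origin is the only zero of $\tilde h(x^*,\cdot)=p+E(x^*,\cdot)$ in $\B_{1/2}(0)$. Moreover $\tilde h(x^*,z)=O(\|z\|^2)$. By (\ref{change}) the same holds for $h(x^*,y^*+z)$, whence $\J_yh(x^*,y^*)=0$.

(ii) Fix $\delta_0\le\min\{\delta_1/2,1/2\}$ with $C_1(2\delta_0)^{1/d}\le1/2$. Let $0<\|x-x^*\|\le\delta_0$ and $\tau=[\xi(x)]$. For small $\varepsilon$, (\ref{norms}) and (\ref{xi}) give
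\begin{equation}\label{tau}
\frac{\|x-x^*\|}{2\sqrt d}\le\tau\le(2\|x-x^*\|)^{1/d}.
\end{equation}
By (\ref{nf}), $|E_i(x,\cdot)|\le\kappa\tau^{d_i}$ on $\B_{C_1\tau}(0)$. Corollary \ref{cor:growth} provides a zero $z$ of $\tilde h(x,\cdot)$ in this ball with $u(z)-\ell(\xi(x))\ge c_1\tau$. Then $y=w(x)+z$ belongs to $Y(x)$, and $\|y-y^*\|=O(\tau)$. For small $\varepsilon$,
\begin{align*}
f(x,y)-f(x^*,y^*)&=u(y-y^*)-\ell(x-x^*)+O(\varepsilon\tau)\\
&=u(z)-\ell(\xi(x))+O(\varepsilon\tau)\ \ge\ c_1\tau/2.
\end{align*}
With (\ref{tau}), this proves (ii). By (i) and (ii), $(x^*,y^*)$ is a local minimax point with radius function $\eta(\delta)=C\delta^{1/d}$.

(iii) Suppose that $\mu_0\nabla f^0+(\J h^0)^T\mu=0$ at some point. The constant tuples belong to $X$, and $\ell$ vanishes on them. The derivatives in these directions give $\mu=0$, and then the derivative in $u$ gives $\mu_0=0$. By compactness, the least singular value of the Jacobian of $(f^0,h^0)$ has a positive lower bound on $U$. Half of this bound is valid for $(f,h)$ when $\varepsilon$ is small.

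(iv) By (\ref{proper}), each $Y(x)$ is compact. For $\|y\|\ge1/4$ we have $|h_i(x^*,y)-p_i(y)|=O(\varepsilon_0)\|y\|^{d_i}$, so (\ref{proper}) and (i) give $Y(x^*)=\{y^*\}$. If $\|x-x^*\|>\delta_0$, then $\|x\|\geq\delta_0/2$, so $[x]\ge\tau_0$ for a fixed $\tau_0>0$. For small $\varepsilon_0$, Corollary \ref{cor:growth} applies with $E=(h-h^0)(x,\cdot)$. It shows that $Y(x)\ne\emptyset$ and $\varphi(x)\ge c_1\tau_0-\varepsilon_0$. This exceeds $\varphi(x^*)=O(\varepsilon_0)$. The remaining $x$ are covered by (ii). \hfill$\Box$

\medskip
One might hope to replace (\ref{KKT}) by other conditions of some fixed order, or calmness by a fixed H\"older bound on $\eta$. Since $d$ can be arbitrarily large, the next theorem shows that neither gives a generic characterization valid in all dimensions.

\begin{theorem}\label{th:order}
(Exact Radius and Order of Degeneracy) If $\varepsilon_0$ is small enough, the point $(x^*,y^*)$ of Theorem \ref{th:main} has the following properties.
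\begin{itemize}
\item[(i)] There is $c'>0$ such that every radius function satisfies $\eta(\delta)\ge c'\delta^{1/d}$ for all small $\delta$.
\item[(ii)] There is a $C^d$ map $\hat h$, with the same derivatives as $h$ at $(x^*,y^*)$ up to order $d-1$, such that $(x^*,y^*)$ is not a local minimax point for $(f,\hat h)$. Hence $(x^*,y^*)$ satisfies no sufficient optimality condition that involves only derivatives of order less than $d$ at that point.
\end{itemize}
\end{theorem}
{\bf Proof}. (i) The map $\xi$ is a local diffeomorphism at $x^*$. For small $\delta$, we can therefore find $x\in\B_\delta(x^*)$ such that $\xi(x)$ is the constant tuple $(0,\dots,0,\delta/2)$. By Definition \ref{def:lm}, there is $y\in Y(x)\cap\B_{\eta(\delta)}(y^*)$. Put $z=y-w(x)$. Then $\|z\|\le\eta(\delta)+\delta\le1/2$, and the last equation of (\ref{nf}) gives
$$
\delta/2=|p_m(z)+E_m(x,z)|=O(\|z\|^d).
$$
Since $\delta=o(\delta^{1/d})$, the claim follows.

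(ii) Put $\hat h_i=h_i$ for $i\le k$, and
$$
\hat h_m(x,y)=h_m(x,y)-\tilde h_m(x^*,y-y^*).
$$
By (\ref{nf}), the derivatives of the subtracted term vanish at $y^*$ up to order $d-1$. By (\ref{change}), $\hat h(x^*,y)=0$ as soon as $h_i(x^*,y)=0$ for all $i\le k$.

Proposition \ref{prop:half}, applied to the constant tuple $(0,\dots,0,1)$, shows that the set (\ref{Omega}) contains a point $\omega$. By (b), $\omega$ is a nondegenerate zero of $(p_1,\dots,p_k,u-1)$. By (\ref{nf}), on a fixed small ball around $\omega$ and for all small $t>0$, this map differs by $O(\varepsilon)$ from
$$
z\mapsto\big(t^{-2}h_1(x^*,y^*+tz),\dots,t^{-2}h_k(x^*,y^*+tz),\,u(z)-1\big).
$$
By degree theory, the latter map has a zero $z_t$ in that ball. The points $y^*+tz_t$ are feasible for $\hat h(x^*,\cdot)$ and tend to $y^*$. Moreover,
$$
f(x^*,y^*+tz_t)-f(x^*,y^*)=t+O(\varepsilon t)>0.
$$
Thus the first inequality of Definition \ref{def:lm} fails for $(f,\hat h)$. \hfill$\Box$

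\medskip
Taking $d=3$, we obtain the answer to the question of Section 1.

\begin{corollary}\label{cor:generic}
Let $n=71$, $m=m_1=7$ and $3\le s\le\infty$. In the space of $C^s$ data $(f,h)$, with either the compact-open or the Whitney $C^s$ topology, there is a nonempty open set of problems having a local minimax point which
\begin{itemize}
\item[(i)] violates the KKT condition (\ref{KKT}), the Jacobian uniqueness conditions and Assumption A of \cite{DZ};
\item[(ii)] is not calm;
\item[(iii)] satisfies no sufficient optimality condition that involves only derivatives of order at most two at the point.
\end{itemize}
The same holds in the space of polynomial data of degree at most $e$, for every $e\ge3$.
\end{corollary}
{\bf Proof}. In each of these spaces, the set $\{\varepsilon<\varepsilon_0\}$ is open and contains $(f^0,h^0)$. Apply Theorems \ref{th:main} and \ref{th:order}. \hfill$\Box$

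\section{Some Concluding Remarks}
When coupled equality constraints are present, the lower-level regularity assumed in \cite{DZ} cannot be justified by genericity, in contrast with nonlinear programming. The minimizing player may gain by steering the opponent's feasible set into a singular point, and no small perturbation of the data removes this gain. The resulting point can be the unique global solution. By Theorem \ref{th:main}(iii), no sequence along which the KKT residual tends to zero converges to it, even if the multipliers are unbounded.

Our result has some limits. The tuple $p$ is a generic small perturbation of an explicit one, and we have not listed its coefficients. We do not claim that the dimensions $(71,7,7)$ are minimal, and the least number of equality constraints that allows a stable failure of (\ref{KKT}) remains unknown. We have also not decided whether the failure can be stable under perturbations that are small only in $C^2$.

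\end{document}
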